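# Paying Only for the Hypotheses Tested: Sharp False Discovery Rate Bounds for Hierarchical Interaction Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical interaction analysis, an interaction is examined only after its main effect has been rejected, so most hypotheses are never tested. We ask whether the untested hypotheses can be left out of the Benjamini–Hochberg correction when one threshold serves the whole hierarchy. For independent uniform null p-values, we show that doing so can inflate the false discovery rate (FDR), and we determine by how much. With two levels and any heredity rule, the worst-case FDR at nominal level $\alpha$ lies between $2\alpha-3\alpha^2/2$ and $2\alpha$. With $q$ interactions per main effect, the sharp inflation factor as $\alpha\to0$ is $1+(1-q^{-1/2})^2$. When the true effects respect the hierarchy, the sharp factor for finite forests with $K$ shapes of subtree is $K$, and an infinite regular forest has no inflation. Over all hierarchies, the worst case is $(1+o(1))\alpha\log(1/\alpha)$, and three levels suffice to attain it. We then remove the inflation in the two-level case. With $d\ge q$ main effects, the critical values $\alpha r/\{d+q\min(r-1,d)\}$ control the FDR at $\alpha$ in finite samples. They improve uniformly on those of Focused BH, by a factor of up to $q+1$, and the coefficient $q$ cannot be lowered.

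**Keywords:** Interaction analysis; Hierarchy; FDR control; Step-up procedure; Worst-case bounds.

## 1. Introduction

Gene-environment (G-E) studies examine $d$ genetic main effects together with $q$ interactions for each gene. Findings are usually required to be hierarchical, meaning that an interaction is reported only along with its main effect [1, 2]. This also reduces the amount of testing. If $r_1$ main effects are rejected, only $d+qr_1$ of the $p=d(q+1)$ hypotheses are ever examined.

For censored survival outcomes, Liang, Zhang and Ma [1] construct debiased Lasso statistics and apply one threshold to both main effects and interactions. On the p-value scale, they estimate the number of false discoveries at threshold $t$ by $dt(1+qt)$, and they study the FDR asymptotically under sparsity. The factor $d(1+qt)$ is the expected number of tested hypotheses under an independent global null. The actual number, $N(t)$, is observed. This suggests a question:

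> Does the Benjamini–Hochberg (BH) procedure [3] remain valid on a hierarchy if the total number of hypotheses is replaced by the number actually tested? If not, what is the smallest correction?

The finite-sample literature has taken other routes. Yekutieli [4] applies BH separately within each family that is reached. Lynch and Guo [5], Ramdas et al. [6] (DAGGER), and Guo et al. [7] distribute the level according to the shape of the entire graph. Bogomolov et al. [8] control level-specific error rates. Focused BH [9] uses a common threshold but corrects for all $p$ hypotheses, and Bogomolov and Nandi [10] add data-dependent weights to it. STAR [11] enforces structure by masking p-values, and needs on the order of $1/\alpha$ discoveries to make any.

The closest idea comes from replicability analysis. AdaFilter [12] multiplies a threshold by the number of hypotheses that pass a filter at that same threshold, and its finite-sample FDR bound carries a harmonic factor. Bogomolov and Heller [13] use exchangeability of null p-values to justify data-dependent selection thresholds for two studies. In those problems the filtering events are not discoveries. In ours, a false rejection counts as an error and also increases the multiplicity.

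This article answers the question for independent uniform null p-values. For two levels we prove the bound $2\alpha$, whatever the number of hypotheses, and show that it is nearly attained. The compound p-value theorem of Barber and Samworth [14], applied conditionally on the main effects, would give $2.93\alpha$. We also find the sharp small-$\alpha$ constants for G-E hierarchies, for forests, and for arbitrary hierarchies. These results trace the inflation to false rejections that open unequal numbers of new tests. Charging every discovery equally then gives a two-level procedure with exact control. To our knowledge, it is the first hierarchical step-up procedure with common critical values and a finite-sample guarantee that corrects for about $d$ hypotheses, rather than $d(q+1)$, in sparse problems.

Section 2 defines the procedures, and Section 3 states their properties. Section 4 compares thresholds numerically, and Section 5 discusses limitations. All proofs are in the Appendix.

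## 2. Methodology

### 2.1. Notations

Write $[d]=\{1,\dots,d\}$, $a\vee b=\max(a,b)$, and $1(\cdot)$ for an indicator. There are $p$ hypotheses with p-values $P_i$, and $p$ is finite except in Theorem 2(b). The set of non-null hypotheses is $\mathcal S$. For a rejection set $\widehat{\mathcal S}$,
$$
\mathrm{FDP}=\frac{|\widehat{\mathcal S}\setminus\mathcal S|}{|\widehat{\mathcal S}|\vee1},\qquad \mathrm{FDR}=E(\mathrm{FDP}).
$$
The nominal level is $\alpha\in(0,1)$, and we put $\bar\alpha=-\log(1-\alpha)$.

### 2.2. Hierarchical testing with a common threshold

A *hierarchy* is a map $\mathcal T$ on sets of hypotheses such that $A\subseteq B$ implies $\mathcal T(A)\subseteq\mathcal T(B)$. The members of $\mathcal T(A)$ are *open*, that is, available for testing, once $A$ has been rejected. Let $d=|\mathcal T(\emptyset)|\ge1$. Three classes will be used.

- In a *two-level hierarchy*, $\mathcal T(\emptyset)=[d]$ is the set of main effects, $\mathcal T(A)$ depends only on $A\cap[d]$, and $\mathcal T([d])$ contains all hypotheses. Those outside $[d]$ are called interactions. Gene-gene analysis under weak or strong heredity belongs to this class.
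- In a *forest*, $\mathcal T(A)$ consists of the $d$ roots and the children of the members of $A$.
- The *G-E hierarchy* is the two-level forest in which each root has $q\ge1$ children.

For a threshold $t$, start from the empty set and iterate $A\mapsto\{i\in\mathcal T(A):P_i\le t\}$. The sets increase to a limit $\mathcal R(t)$. The numbers of rejected, tested, and falsely rejected hypotheses are
$$
R(t)=|\mathcal R(t)|,\qquad N(t)=|\mathcal T(\mathcal R(t))|,\qquad V(t)=|\mathcal R(t)\setminus\mathcal S|.
$$
These are nondecreasing, right-continuous step functions. At a given $t$, they depend on the data only through the indicators $1(P_i\le t)$.

Whether $i$ becomes open does not depend on $P_i$. For independent uniform nulls, it follows that
$$
E\{V(t)\}\le E\{tN(t)\}\qquad\text{for every fixed } t. \tag{1}
$$

The estimate $dt(1+qt)$ lacks this property. Suppose that all main effects are non-null with p-value zero, and all interactions are null. As $d\to\infty$, $R(t)/d\to1+qt$ uniformly. The threshold of [1] therefore tends to $\alpha$, and the FDR tends to $q\alpha/(1+q\alpha)$. This equals $1/3$ when $q=5$ and $\alpha=0.1$. The example lies outside the sparse regime of [1], but a guarantee for all signal configurations must cover it.

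### 2.3. Two procedures

Inequality (1) motivates the following rule.

> **Algorithm 1 (correcting for the tested hypotheses).**
>
> *Step 1.* Call $t\in[0,1]$ feasible if $tN(t)\le\alpha R(t)$.
>
> *Step 2.* Reject the largest of the nested sets $\mathcal R(t)$ with $t$ feasible.

Zero is always feasible, and every feasible $t$ is at most $\alpha$ because $R(t)\le N(t)$. It suffices to examine zero and the observed p-values. If all hypotheses are open from the start, Algorithm 1 is BH.

The second rule is for two-level hierarchies. It makes the correction depend only on the total number of discoveries. Choose $\nu(1),\dots,\nu(p)$ so that both $\nu(r)$ and $r/\nu(r)$ are nondecreasing, and
$$
\nu(r)\ge|\mathcal T(A)|\qquad\text{whenever } A\subseteq[d],\ |A|\le r-1. \tag{2}
$$
Set $\nu(0)=\nu(1)$.

> **Algorithm 2 (charging all discoveries equally).**
>
> *Step 1.* Compute $c_r=\alpha r/\nu(r)$ for $r=0,\dots,p$.
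>
> *Step 2.* Find $\widehat r=\max\{r:R(c_r)\ge r\}$ and reject $\mathcal R(c_{\widehat r})$.

For the G-E hierarchy with $d\ge q$, we take
$$
c_r=\frac{\alpha r}{d+q\min(r-1,d)}. \tag{3}
$$
For families of unequal sizes, none exceeding $d$, one can take $\nu(r)$ to be $d$ plus the sum of the $\min(r-1,d)$ largest sizes.

## 3. Finite-sample properties

We use two conditions.

**Condition 1.** The null p-values are independent and uniform on $[0,1]$, and they are independent of the non-null p-values.

**Condition 2.** The hierarchy is a forest. The set $\mathcal S$ is finite and contains all ancestors of its members.

Condition 1 is the classical setting for BH, and leaves the joint distribution of the non-null p-values unrestricted. For jointly Gaussian statistics with known variances, it holds when each null statistic is uncorrelated with all the others. Condition 2 says that the true effects respect the hierarchy. Among the upper bounds, only those of Theorem 2 require it.

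We begin with two levels.

**Theorem 1.** *Assume Condition 1 and apply Algorithm 1.*

*(a) On any two-level hierarchy with $d_0$ null main effects,*
$$
\mathrm{FDR}\le\alpha\left[\frac{d_0}{d}+E\left\{1-\frac{d}{N(\alpha)}\right\}\right]\le2\alpha .
$$

*(b) For every $\alpha$, the supremum of the FDR over two-level hierarchies and distributions is at least*
$$
1-(1-\alpha)e^{-\alpha}\ \ge\ 2\alpha-3\alpha^2/2 .
$$

*(c) For the G-E hierarchy, let $F_q(\alpha)$ be the supremum of the FDR over $d$ and distributions, and let $\kappa_q=1+(1-q^{-1/2})^2$. Then*
$$
F_q(\alpha)\le\kappa_q\alpha+\alpha^2,\qquad \lim_{\alpha\to0}F_q(\alpha)/\alpha=\kappa_q .
$$

At $\alpha=0.05$, the two-level worst case thus lies between $0.096$ and $0.1$. For G-E analysis, $\kappa_1=1$, $\kappa_3\approx1.18$, and $\kappa_5\approx1.31$.

The inflation arises as follows. A false interaction adds one discovery, while a false main effect adds one discovery and $q$ tests. The signals can be placed so that the first kind of error makes a large threshold feasible, while the second makes only a small one feasible. Each kind can then contribute almost $\alpha$. The next result shows that, on forests, the relevant quantity is the number of different kinds of hypothesis.

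**Theorem 2.** *Assume Conditions 1 and 2 and apply Algorithm 1.*

*(a) Suppose that the forest is finite, and that the subtrees formed by each node and all its descendants fall into $K$ isomorphism classes. Then $\mathrm{FDR}\le K\alpha$. No smaller constant is valid for all $\alpha$, even among forests with $K$ levels in which nodes on the same level have equally many children.*

*(b) Suppose that every node has exactly $q\ge1$ children, so that the forest is infinite. Restrict thresholds to $[0,\alpha/q]$, where $R(t)$ is almost surely finite. Then $\mathrm{FDR}\le\alpha$.*

Part (b) yields a valid randomized procedure, under the same conditions, for any forest with at most $q$ children per node. Complete the forest with artificial nulls, simulating their uniform p-values as they become open. Apply Algorithm 1 and discard the artificial rejections, which cannot increase the FDP. The correction $d+qR(t)$ involves neither the size nor the depth of the forest.

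Without any regularity, the cost is logarithmic in $1/\alpha$.

**Theorem 3.** *Assume Condition 1 and apply Algorithm 1.*

*(a) On any finite hierarchy, $\mathrm{FDR}\le\bar\alpha\{1+\log(1/\bar\alpha)\}$ whenever $\bar\alpha\le1$.*

*(b) There are three-level forests and distributions, depending on $\alpha$ and satisfying Condition 2, for which $\mathrm{FDR}\ge(1-o(1))\,\alpha\log(1/\alpha)$ as $\alpha\to0$.*

Hence the smallest constant $C$ with $\mathrm{FDR}\le C\alpha$ is $1$ for one level and $2$ for two levels, and no finite constant exists for three. The passage from a tail bound to the FDR bound in (a) follows Su [15].

The last result gives exact control for two levels and shows how little room remains.

**Theorem 4.** *Assume Condition 1.*

*(a) On any two-level hierarchy, Algorithm 2 has $\mathrm{FDR}\le\alpha$.*

*(b) On the G-E hierarchy, replace the coefficient $q$ in (3) by any $b\in[0,q)$. For every sufficiently large $d$, the FDR under the global null then exceeds $\alpha$ for all sufficiently small $\alpha$.*

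*(c) Fix $d$, $q$, and $\alpha$. Suppose that Step 2 of Algorithm 2, run with nondecreasing critical values $c'_r\in[0,1]$, controls the FDR at $\alpha$ on the G-E hierarchy for all distributions. Then*
$$
c'_r\le\frac{\alpha r}{(1-\alpha)\{d+(q-1)(r-1)\}},\qquad 1\le r\le d+1 .
$$

Focused BH with the heredity filter is Algorithm 2 with $\nu\equiv p$. Rule (3) therefore always retains its discoveries, and has critical values up to $q+1$ times as large.

On the G-E hierarchy, DAGGER uses $\alpha(q+r)/\{d(q+1)\}$ for main effects and $\alpha r/(dq)$ for interactions [5, 6]. Both are at most $c_r$ when $2\le q\le d/2$ and $1\le r\le d/2$. For such $q$, rule (3) retains all discoveries of DAGGER whenever there are at most $d/2$ of them.

Finally, the solution of $dt(1+qt)=\alpha r$ is $(1+o(1))c_r$ when $qr=o(d)$. In sparse problems, the finite-sample guarantee thus costs a vanishing fraction of the threshold given by the estimate of [1].

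## 4. Numerical comparison

The breast cancer analysis in [1] has $d=312$, $q=3$, and $\alpha=0.2$. It reports ten main effects and three interactions, the latter belonging to three different genes. Table 1 evaluates each procedure's threshold formulas at these counts. It is not a reanalysis of the data, whose statistics need not satisfy Condition 1.

**Table 1.** P-value thresholds ($\times10^3$) at ten rejected main effects and three rejected interactions.

| Procedure | Main effects | Interactions |
|---|---|---|
| Solution of $dt(1+qt)=\alpha r$ [1] | 8.13 | 8.13 |
| Algorithm 1 | 7.60 | 7.60 |
| Algorithm 2 | 7.47 | 7.47 |
| Lynch and Guo [5, Theorem 3] | 6.37 | 2.78 |
| DAGGER [6] | 2.08 | 2.78 |
| Focused BH [9] | 2.08 | 2.08 |
| Yekutieli [4], run at $\alpha/2.88$ | 2.23 | 23.1 |

The threshold of Algorithm 2 is about 8% below the first row and 3.6 times that of Focused BH. Yekutieli's procedure makes a different trade, with a larger threshold for interactions and a smaller one for main effects.

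The saving can be much greater for gene-gene interactions under strong heredity. With $d=1000$ and twenty rejected main effects, $N=1190$ while $p=500{,}500$. By Theorem 1(a), Algorithm 1 run at $\alpha/2$ controls the FDR at $\alpha$. At equal numbers of discoveries, its threshold is about 210 times that of Focused BH.

## 5. Discussion

Untested hypotheses can be omitted from the BH correction at a cost that does not grow with their number. The cost depends on how unevenly rejections open further tests. For main effects and interactions it is at most a factor of two, and an equal charge per discovery removes it.

The results have three limitations. They assume independent, exactly uniform null p-values, so they do not give finite-sample guarantees for correlated debiased Lasso statistics. The constants are sharp as $\alpha\to0$, and the exact worst case at a fixed $\alpha$ is not determined. Lastly, the lower bounds for Algorithm 1 place non-null p-values at chosen points. They settle which guarantees hold for all alternatives, but leave open whether Algorithm 1 behaves better for Gaussian shift alternatives.

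## Appendix A: Three lemmas

Throughout, Condition 1 holds and we condition on the non-null p-values. Let $D(t)=N(t)$ for Algorithm 1 and $D(t)=\nu(R(t))$ for Algorithm 2. Call $t$ feasible if $tD(t)\le\alpha R(t)$. Given a finite grid containing zero, let $\widehat t$ be its largest feasible point. We first check that working on grids suffices.

For Algorithm 2, use the grid $\{c_0,\dots,c_p\}$. Feasibility means $t\le c_{R(t)}$, so $c_{\widehat r}$ is feasible. If $t$ is feasible and $r=R(t)$, then $R(c_r)\ge r$, whence $r\le\widehat r$ and $t\le c_{\widehat r}$. Thus $\widehat t=c_{\widehat r}$ and $R(\widehat t)=\widehat r$.

For Algorithm 1, suppose that finitely many p-values, including all non-null ones, have been fixed by conditioning. Form a grid from these values and the multiples of $2^{-m}$, within the permitted range. Let $t_*$ be the largest p-value in $\widehat{\mathcal S}$, or zero if that set is empty. Then $t_*$ is feasible and $\mathcal R(t_*)=\widehat{\mathcal S}$.

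If $t_*$ is zero or a fixed value, it is on the grid. Otherwise it is almost surely not a rational multiple of $\alpha$, so the feasibility inequality is strict and persists to the right of $t_*$. In both cases $\mathcal R(\widehat t)=\widehat{\mathcal S}$ for all large $m$. By bounded convergence, FDR bounds that hold for all these grids hold for Algorithm 1.

Now consider disjoint blocks $B_1,\dots,B_k$ of null hypotheses, with distinguished members $i_l\in B_l$. Fix all p-values outside the blocks. We call $i_1,\dots,i_k$ *interchangeable* if the following hold.

- The fixed values determine which $i_l$ are open at each $t$. We label them in order of opening, so that the open ones are $i_1,\dots,i_{n(t)}$.
- The blocks can be identified with one another, matching distinguished members, so that for every $t$, permuting the p-value vectors of $B_1,\dots,B_{n(t)}$ changes neither $R(t)$ nor $N(t)$.

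The first lemma combines exchangeability, as in [13], with the leave-one-out argument of [16].

**Lemma 1.** *Let $i_1,\dots,i_k$ be interchangeable, and let the grid depend only on the fixed values. Put $W(t)=\sum_{l\le n(t)}1(P_{i_l}\le t)$. Let $E^\circ$ denote expectation after $P_{i_1}$ is replaced by zero. For every grid point $t$ and every function $g\ge0$,*
$$
E\{W(t)\,g(R(t))\,1(\widehat t=t)\}=t\,n(t)\,E^\circ\{g(R(t))\,1(\widehat t=t)\}. \tag{A.1}
$$
*Consequently,*
$$
E\left\{\frac{W(\widehat t)}{R(\widehat t)\vee1}\right\}\le\alpha E^\circ\left\{\frac{n(\widehat t)}{D(\widehat t)}\right\}. \tag{A.2}
$$

*Proof.* Both sides of (A.1) vanish if $n(t)=0$, so assume $n(t)\ge1$. The variable $Y=g(R(t))1(\widehat t=t)$ is determined by $R(u)$ and $N(u)$ for $u\ge t$. Since $n(u)\ge n(t)$, it is invariant under permutations of the first $n(t)$ blocks. Hence
$$
E\{W(t)Y\}=n(t)\,E\{1(P_{i_1}\le t)Y\}.
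$$
On $\{P_{i_1}\le t\}$, replacing $P_{i_1}$ by zero leaves $Y$ unchanged. The modified variable is independent of $P_{i_1}$, which gives (A.1).

For (A.2), take $g(r)=1/(r\vee1)$, sum over the grid, and use the feasibility of $\widehat t$. ∎

The second lemma adapts the total time on test construction [17] to hypotheses that open adaptively.

**Lemma 2.** *On any finite hierarchy and for any $x>0$,*
$$
P\{V(t)\ge1\text{ and }tN(t)\le\alpha xV(t)\text{ for some }t\le\alpha\}\le\bar\alpha x .
$$

*Proof.* Put $H(t)=-\log(1-t)$ and $X_i=H(P_i)$. The null $X_i$ are independent standard exponential variables, and we uncover them gradually.

Maintain a level $\ell$, a set $A$, and an *exposure* for each null. Initially $A$ is empty and all these numbers are zero. A null joins $A$ when its exposure reaches $X_i$, an event we call a *hit*. Call the members of $\mathcal T(A)\setminus A$ *pending*. At each moment, perform the first applicable action:

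1. Add to $A$ a pending non-null with $X_i\le\ell$.
2. Take the lowest-indexed pending null whose exposure is below $\ell$. Raise its exposure until it reaches $\ell$ or a hit occurs.
3. Raise $\ell$ and the exposures of all pending nulls together.

For each $t<1$, there is a moment when $\ell=H(t)$ and neither of the first two actions applies. At that moment $A=\mathcal R(t)$ and there have been $V(t)$ hits. The total exposure is at most $N(t)H(t)$.

Given the history at the start or at a hit, the remaining distances from the exposures to the $X_i$ are independent standard exponentials. The schedule of exposures until the next hit is also determined. The probability of no hit during the next $u$ units of total exposure is therefore $e^{-u}$. On the scale of total exposure, the hits thus form a unit-rate Poisson process $\Pi$, which we continue independently if the exposure stops growing. We obtain
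$$
V(t)\le\Pi\{N(t)H(t)\}\qquad\text{for all }t<1 .
$$

By convexity, $H(t)\le\bar\alpha t/\alpha$ for $t\le\alpha$. The event in the lemma therefore implies $\sup_{u>0}\Pi(u)/u\ge1/(\bar\alpha x)$. Since $\Pi(u)/u$ is a reverse martingale with mean one, Doob's maximal inequality completes the proof. ∎

The third lemma supplies the lower bounds on forests.

**Lemma 3.** *In a finite forest, let $S_1\subset\dots\subset S_K=\mathcal S$ each contain all ancestors of their members. Put $S_0=\emptyset$ and $N_k=|\mathcal T(S_k)|$. Let $C_k\subseteq\mathcal T(S_k)\setminus\mathcal S$ be a nonempty set of nodes with exactly $q_k$ children each, where $q_1>\dots>q_K\ge0$. Suppose that*
$$
t_k=\frac{\alpha(|S_k|+1)}{N_k+q_k}
$$
*is strictly increasing in $k$, and give the members of $S_k\setminus S_{k-1}$ the p-value $t_k$. Then Algorithm 1 satisfies*
$$
\mathrm{FDR}\ge\alpha\{1-2\bar\alpha(|\mathcal S|+2)\}\sum_{k=1}^K\frac{|C_k|}{N_k+q_k}. \tag{A.3}
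$$

*Proof.* Fix $i\in C_k$ and condition on a value $P_i\le t_k$. Let $V'(t)$ count the rejected nulls other than $i$. We exclude two events.

The first is $V'(t_k)\ge1$. It requires another null in $\mathcal T(S_k\cup\{i\})$ to have p-value at most $t_k$. Its probability is at most $(N_k+q_k)t_k=\alpha(|S_k|+1)$.

The second is that some feasible $t$ has $V'(t)\ge1$. Such a $t$ satisfies
$$
tN(t)\le\alpha\{|\mathcal S|+1+V'(t)\}\le\alpha(|\mathcal S|+2)V'(t).
$$
Lemma 2, with $i$ treated as non-null, bounds the probability by $\bar\alpha(|\mathcal S|+2)$.

Outside these events, $\mathcal R(t_k)=S_k\cup\{i\}$ and $t_k$ is feasible. Moreover, every feasible $t\ge t_k$ has $\mathcal R(t)=S_l\cup\{i\}$, where $l$ is the largest index with $t_l\le t$. If $l>k$, then
$$
tN(t)\ge t_l(N_l+q_k)>t_l(N_l+q_l)=\alpha R(t),
$$
contradicting feasibility. Hence $\widehat{\mathcal S}=S_k\cup\{i\}$.

It follows that $i$ contributes at least $\{1-2\bar\alpha(|\mathcal S|+2)\}t_k/(|S_k|+1)$ to the FDR. The sets $C_k$ are disjoint because the $q_k$ differ. Summing over their members proves (A.3). ∎

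## Appendix B: Proofs of the theorems

**Proof of Theorem 1(a).** A single null main effect is interchangeable, with $n(t)\equiv1$. By (A.2) and $N(t)\ge d$, it contributes at most $\alpha/d$ to the FDR.

Next fix all main-effect p-values, which fixes $N(\cdot)$. The null interactions are then interchangeable, with singleton blocks. For $t\le\alpha$,
$$
\frac{n(t)}{N(t)}\le1-\frac{d}{N(t)}\le1-\frac d{N(\alpha)} .
$$
By (A.2), their conditional contribution is at most $\alpha\{1-d/N(\alpha)\}$. Take expectations and add the contributions. ∎

**Proof of Theorem 1(b).** Take $d\ge4$, and put
$$
\tau=\frac{\alpha}{d-1},\qquad\tau'=\frac{\alpha}{d-2},\qquad\beta=\frac{1-\alpha}{d-3}.
$$
Main effect 1 is non-null with p-value $\tau$. The other main effects are null, and $Q$ denotes their smallest p-value. Rejecting main effect 1 opens $m$ null interactions and $\lfloor\beta m\rfloor$ non-null interactions with p-value zero. Rejecting it together with any other main effect opens $m^2$ further null interactions.

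Condition on the main effects and let $m\to\infty$. By the Glivenko–Cantelli theorem, uniformly in $t$ and in probability,
$$
\frac{R(t)}{N(t)}\to
\begin{cases}(\beta+t)/(1+\beta),&\tau\le t<Q,\\ t,&t\ge\tau\vee Q.\end{cases}
$$
With probability tending to one, no $t\ge\tau\vee Q$ is therefore feasible.

If $Q\le\alpha/d$, then $Q$ is feasible, and only nulls are rejected at thresholds below $\tau$. The FDP tends to one.

If $Q>\tau'$, the supremum of the feasible thresholds tends to the solution of $t=\alpha(\beta+t)/(1+\beta)$, which is $\tau'$. The FDP tends to $\tau'/(\beta+\tau')=\alpha/(1+\beta)$.

Consequently,
$$
\liminf_{m\to\infty}\mathrm{FDR}\ge1-\left(1-\frac\alpha d\right)^{d-1}+(1-\tau')^{d-1}\frac{\alpha}{1+\beta}.
$$
As $d\to\infty$, the right side tends to $1-(1-\alpha)e^{-\alpha}$. The remaining inequality follows from $e^{-\alpha}\le1-\alpha+\alpha^2/2$. ∎

**Proof of Theorem 1(c).** Put $x=1-d_0/d+\alpha$, so that $E\{N(\alpha)\}\le d(1+qx)$. Part (a) and Jensen's inequality give
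$$
\frac{\mathrm{FDR}}{\alpha}\le2+\alpha-x-\frac1{1+qx}
=2+\alpha+\frac1q-\left(\frac{1+qx}{q}+\frac1{1+qx}\right).
$$
The expression in parentheses is at least $2/\sqrt q$. The right side is therefore at most $\kappa_q+\alpha$.

For the lower bound, apply Lemma 3 with $K=2$. Let $S_1$ be empty, and let $S_2$ consist of $s$ main effects, where $1\le s<d$. Let $C_1$ be the other main effects and $C_2$ the children of $S_2$. Then $q_1=q$, $q_2=0$, and
$$
t_1=\frac{\alpha}{d+q}<\frac{\alpha(s+1)}{d+sq}=t_2 .
$$
By (A.3),
$$
\liminf_{\alpha\to0}\frac{F_q(\alpha)}{\alpha}\ge\frac{d-s}{d+q}+\frac{sq}{d+sq}.
$$
Let $d\to\infty$ with $s/d\to(\sqrt q-1)/q$. The right side tends to $2-2/\sqrt q+1/q=\kappa_q$. ∎

**Proof of Theorem 2(a).** Take the null nodes in one isomorphism class, with their subtrees as blocks. By Condition 2, the blocks contain only nulls. They are disjoint, since distinct finite subtrees of equal size cannot be nested.

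The ancestors of the chosen nodes lie outside the blocks and determine when these nodes open. Each open block contributes to $R(t)$ and $N(t)$ through the same function of its own p-values. The nodes are thus interchangeable. By (A.2) and $n(t)\le N(t)$, each class contributes at most $\alpha$.

We turn to sharpness. For $K=1$, BH has FDR equal to $\alpha$ under the global null. For $K\ge2$, take a large integer $m$ and $d=m^{2K}$ roots. Give each node on level $k<K$ exactly $q_k=m^{2(K-k)}$ children, and put $q_K=0$. This forest has $K$ isomorphism classes of subtrees.

Define $n_1=d$ and $n_{k+1}=n_kq_k/m$. Starting from $S_1=\emptyset$, form $S_{k+1}$ by adding to $S_k$ exactly $n_k/m$ of the $n_k$ level-$k$ nodes in $\mathcal T(S_k)$. Let $C_k$ be the null level-$k$ nodes in $\mathcal T(S_k)$.

Since $n_{k+1}\ge mn_k$, as $m\to\infty$ we have
$$
N_k+q_k\sim n_k\sim|C_k|,\qquad t_k/\alpha\sim m^{-2(K-k+1)}.
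$$
For large $m$, the $t_k$ are therefore increasing and the sum in (A.3) is arbitrarily close to $K$. Fix such an $m$ and let $\alpha\to0$. ∎

**Proof of Theorem 2(b).** Call a null a *top null* if it is a root or has a non-null parent. There are finitely many top nulls. Their subtrees contain exactly the nulls, and with these subtrees as blocks they are interchangeable. Define $n(t)$ and $W(t)$ as in Lemma 1. Since $qt\le\alpha<1$, $V(t)$ has finite mean.

The number of non-null rejections is a fixed function of $t$, and $N(t)=d+qR(t)$. Hence the event $\{\widehat t=t\}$ is determined by $\{V(u):u\ge t\}$.

Fix a grid point $t>0$ with $n=n(t)\ge1$. Every possible set of $v$ rejected nulls leaves $n+(q-1)v$ nulls open and unrejected. Each such set therefore has probability $t^v(1-t)^{n+(q-1)v}$.

Given the set, those unrejected nulls have independent uniform p-values on $(t,1)$ and identical unexamined subtrees. The conditional law of $\{V(u):u\ge t\}$ thus depends on the set only through $v$. It follows that, given this process, the set is uniform among those of size $V(t)$. This type of pruning argument is familiar for branching processes [18].

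By Raney's formula [19], the number of $v$-element sets closed under taking ancestors in an infinite $q$-ary forest with $n$ roots is
$$
f(n,v)=\frac{n}{n+qv}\binom{n+qv}{v}.
$$
Deleting a specified root shows that $f(n+q-1,v-1)$ of these sets contain it. On $\{V(t)=v\}$ with $v\ge1$, we obtain
$$
E\{W(t)\mid V(u),\,u\ge t\}=n\,\frac{f(n+q-1,v-1)}{f(n,v)}=\frac{v(n+q-1)}{n+qv-1}\ge\frac{nv}{N(t)},
$$
where the inequality uses $N(t)\ge n+qv$.

Feasibility, the last display, and (A.1) with $g\equiv1$ now give
$$
\begin{aligned}
E\left\{\frac{V(t)1(\widehat t=t)}{R(t)\vee1}\right\}
&\le\alpha E\left\{\frac{V(t)1(\widehat t=t)}{tN(t)}\right\}\\
&\le\alpha E\left\{\frac{W(t)1(\widehat t=t)}{tn}\right\}
=\alpha E^\circ\{1(\widehat t=t)\}.
\end{aligned}
$$
Grid points with $t=0$ or $n(t)=0$ have $V(t)=0$ almost surely. Summing over the grid proves the claim. ∎

**Proof of Theorem 3.** (a) If $\mathrm{FDP}\ge y>0$, then some feasible $t$ has $V(t)\ge1$ and $tN(t)\le\alpha V(t)/y$. By Lemma 2, this has probability at most $\bar\alpha/y$. Therefore
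$$
\mathrm{FDR}\le\int_0^1\min(1,\bar\alpha/y)\,dy=\bar\alpha\{1+\log(1/\bar\alpha)\}.
$$

(b) Take $K\ge2$ non-null roots, each with $K^2$ children. Give each child of the $k$th root $q_k=K^2-k$ children of its own. All nodes below the roots are null.

Let $S_k$ consist of the first $k$ roots, and let $C_k$ be the children of the $k$th root. Then
$$
N_k+q_k=(k+1)K^2+K-k,\qquad t_k=\frac{\alpha}{K^2+(K-k)/(k+1)} .
$$
The $t_k$ are strictly increasing, so Lemma 3 yields
$$
\mathrm{FDR}\ge\alpha\{1-2\bar\alpha(K+2)\}\sum_{k=1}^K\frac{1}{k+1+(K-k)/K^2}.
$$
Choose $K=\lfloor1/\{\alpha\log(1/\alpha)\}\rfloor$. The factor in braces tends to one, and the sum is $(1+o(1))\log(1/\alpha)$. ∎

**Proof of Theorem 4(a).** List the null interactions in order of opening, breaking ties by index. This order depends only on the main effects. Their p-values $U_1,U_2,\dots$, taken in this order, are therefore independent uniforms that are independent of the main effects. If there are no null interactions, let $U_1$ be an auxiliary uniform variable.

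We can write
$$
R(t)=J(t)+\sum_{l\le n(t)}1(U_l\le t), \tag{B.1}
$$
where $n(t)$ counts open null interactions, and $J(t)$ counts rejected main effects and rejected non-null interactions. Both are determined by the set of main effects rejected at $t$, and both increase with that set.

Let $E^\circ$ now denote expectation over the null main effects and $U_2,U_3,\dots$, with $U_1=0$. Put $\gamma=E^\circ\{1/\nu(\widehat r)\}$.

*Contribution of the interactions.* Suppose that $U_1=0$ and $n(\widehat t)\ge1$. Then the first null interaction is rejected, so at most $\widehat r-1$ main effects are rejected. By (2),
$$
n(\widehat t)\le\nu(\widehat r)-d .
$$
This inequality also holds when $n(\widehat t)=0$. Apply (A.2) conditionally on the main effects and then average. The null interactions contribute at most
$$
\alpha E^\circ\left\{\frac{n(\widehat t)}{\nu(\widehat r)}\right\}\le\alpha(1-d\gamma). \tag{B.2}
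$$

*Contribution of a null main effect $j$.* Hold the other main effects and $U_2,U_3,\dots$ fixed. Write $R(t;x,y)$ and $\widehat r(x,y)$ for the quantities obtained from (B.1) when $P_j=x$ and $U_1=y$. We claim that
$$
R(t;0,u)\ge R(t;u,0)\qquad\text{for all }t,u\in[0,1]. \tag{B.3}
$$
If $u\le t$, all indicators agree, and the two sides are equal. If $u>t$, passing from $(u,0)$ to $(0,u)$ raises $J(t)$ by at least one and does not lower $n(t)$. The sum in (B.1) loses at most its first term. This proves (B.3), and hence $\widehat r(0,u)\ge\widehat r(u,0)$.

When $P_j$ is replaced by zero, the ordered null interaction p-values are still independent uniforms. The number of rejections then has the law of $\widehat r(0,U)$, where $U$ is an independent uniform variable. By (A.2) for the singleton $\{j\}$ and the monotonicity of $\nu$, the contribution of $j$ is at most
$$
\alpha E\left\{\frac1{\nu(\widehat r(0,U))}\right\}\le\alpha E\left\{\frac1{\nu(\widehat r(U,0))}\right\}=\alpha\gamma .
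$$

There are at most $d$ null main effects. Together with (B.2), this gives $\mathrm{FDR}\le\alpha d\gamma+\alpha(1-d\gamma)=\alpha$. ∎

**Proof of Theorem 4(b).** Here $c_1=\alpha/d$ and $c_2=2\alpha/(d+b)$. Under the global null, the FDR is the probability of making a rejection. Each of the following disjoint events produces one:

- Some main effect has p-value at most $c_1$.
- None does, but at least two have p-values in $(c_1,c_2]$.
- Exactly one main effect has p-value at most $c_2$, that p-value exceeds $c_1$, and one of its interactions has p-value at most $c_2$.

For fixed $d$ and $q$, their total probability as $\alpha\to0$ is
$$
\alpha-\binom d2c_1^2+\binom d2(c_2-c_1)^2+dq(c_2-c_1)c_2+O(\alpha^3).
$$
Substituting $c_1$ and $c_2$ gives
$$
\mathrm{FDR}\ge\alpha+\frac{2\{dq-b(d+q-1)\}}{(d+b)^2}\,\alpha^2+O(\alpha^3).
$$
Since $b<q$, the coefficient of $\alpha^2$ is positive for all large $d$. ∎

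**Proof of Theorem 4(c).** Make $r-1$ main effects non-null with p-value zero, and make all other hypotheses null. There are $m=d+(q-1)(r-1)$ open nulls at threshold zero. Let $B\sim\mathrm{Bin}(m,c'_r)$ count those with p-values at most $c'_r$.

If $B\ge1$, then $R(c'_r)\ge r$, so all $B$ of these nulls are rejected. Let $B'\sim\mathrm{Bin}(m-1,c'_r)$ and interpret $0/0$ as zero. By Jensen's inequality,
$$
\alpha\ge E\left(\frac{B}{r-1+B}\right)=mc'_r\,E\left(\frac1{r+B'}\right)\ge\frac{mc'_r}{r+mc'_r}.
$$
Rearranging gives $c'_r\le\alpha r/\{(1-\alpha)m\}$. ∎
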